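# How Many Moments Does Distributionally Robust Optimization Need? Dimension-Free Bounds for Linear Programming Costs under Strong Log-Concavity

Claude

*Autonomous unpublished manuscript*

Two moments, even when known exactly, do not determine an expected cost. We study how fast this ambiguity disappears when the semidefinite bound of Delage and Ye is imposed on the moment matrix of polynomials of degree $d$. Suppose that the nominal distribution is strongly log-concave. Suppose also that the cost is the value of a linear program in saddle form, over polytopes with $K$ inequalities, whose payoff is affine in the random vector. We prove that $d=O(L^6/\varepsilon^4)$ brings the worst-case expected cost within $\varepsilon w$ of the nominal conditional value-at-risk, or of the nominal mean if the bound is not inflated. Here $w$ measures the sensitivity of the payoff to Gaussian noise, and $L$ is logarithmic in $K$, $1/\varepsilon$, the inflation factor and the relative scale of the payoff. The dimension does not appear, and the cost may have exponentially many pieces. For nested maxima and minima of $K$ affine functions with normalized slopes, and fixed inflation, degree $O(\varepsilon^{-2}\ln^2(K/\varepsilon))$ gives error $\varepsilon$. When $K$ exceeds a fixed power of $1/\varepsilon$, this degree is optimal up to a factor $O(\ln^2(\varepsilon^{-1}\ln K))$.

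*Subject classifications:* Programming: stochastic. Probability: moment inequalities. Statistics: estimation.
*Area of review:* Optimization.

## 1. Introduction

A decision maker who trusts only some moments of a random vector $\xi\in\mathbb R^m$ can guard against every distribution compatible with them by solving

$$\text{(DRSP)}\qquad \min_{x\in\mathcal X}\ \sup_{Q\in\mathcal D}\ \mathbb E_Q[h(x,\xi)].$$

Delage and Ye (2010) made this model tractable for a broad class of costs, and justified it statistically, by bounding the second moment matrix from above in the semidefinite order. Their worst case can remain far from the true expected cost however much data is available. We ask how many further moments are needed to close this gap.

Let $\mathcal P_d$ be the space of polynomials of degree at most $d$. For a nominal distribution $P$ and an inflation factor $\gamma\ge1$, define

$$\mathcal D^{(d)}(P,\gamma)=\{Q:\ \mathbb E_Q[p^2]\le\gamma\,\mathbb E_P[p^2]\ \text{ for all }p\in\mathcal P_d\},\qquad \Psi_d(h)=\sup_{Q\in\mathcal D^{(d)}(P,\gamma)}\mathbb E_Q[h].$$

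This is a single linear matrix inequality in the moments of order at most $2d$. For $d=1$, the set lies between the Delage–Ye sets with unrestricted support and parameters $(\gamma_1,\gamma_2)=(0,\gamma)$ and $(\gamma-1,\gamma)$. Every level contains all distributions $Q\le\gamma P$. Hence $\Psi_d(h)$ is at least

$$\mathrm{CVaR}_\gamma(h)=\sup_{Q\le\gamma P}\mathbb E_Q[h]=\inf_t\{t+\gamma\,\mathbb E_P(h-t)^+\},\tag{1}$$

the conditional value-at-risk with tail probability $1/\gamma$ (Rockafellar and Uryasev 2000). For $\gamma=1$ this is $\mathbb E_P[h]$.

We work under two assumptions, and suppress the decision $x$ when it is fixed.

**ASSUMPTION 1.** *There are $\kappa\ge1$, $\Sigma\succ0$ and a distribution $P_0$ with density $e^{-V}$ such that $P\le\kappa P_0$ and $V(\xi)-\frac12\xi^{\mathsf T}\Sigma^{-1}\xi$ is convex. The value $V=+\infty$ is allowed. The mean of $P_0$ is denoted by $\mu_0$.*

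**ASSUMPTION 2.** *The cost has the form*

$$h(\xi)=\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}F(y,z,\xi),\qquad F(y,z,\xi)=a(y,z)^{\mathsf T}\xi+b(y,z).$$

*The maps $a$ and $b$ are affine in each argument separately. Each of $\mathcal Y,\mathcal Z$ is a nonempty bounded polytope, described by at most $K\ge2$ inequalities and any number of equations.*

The case $\kappa=1$ of Assumption 1 is strong log-concavity, which includes Gaussians conditioned on convex sets. Larger $\kappa$ permits multimodal distributions. Assumption 2 covers maxima of concave linear programming values, as well as two-stage recourse costs (Section 3.4).

Two scales are attached to such a cost. With $\zeta\sim N(0,\Sigma)$, let

$$B=\max_{y,z}|F(y,z,\mu_0)|,\qquad W=\max_{y,z}|a(y,z)^{\mathsf T}\zeta|,\qquad w=\inf_t\{t+\gamma\,\mathbb E(W-t)^+\}.$$

For $\gamma=1$, $w=\mathbb EW$ is the Gaussian width of the symmetrized set of slopes. We assume $w>0$, since otherwise $h$ is constant.

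Our main result, Theorem 1 in Section 3, states that under these assumptions and for $\varepsilon\in(0,1]$,

$$0\le\Psi_d(h)-\mathrm{CVaR}_\gamma(h)\le\varepsilon w\quad\text{whenever}\quad d\ge \frac{C}{\varepsilon^{4}}\ln^6\frac{K\gamma\kappa(2+B/w)}{\varepsilon}.$$

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The required order depends on the logarithm of the size of the linear program, and not on the dimension or the number of pieces of its value function. The competing distributions $Q$ need no regularity and may be discrete.

Section 2 reviews earlier work. Section 4 finds the nearly exact order for costs whose pieces are listed explicitly. Section 5 builds the ambiguity set from data.

## 2. Background

Moment ambiguity entered optimization with Scarf (1958); see Kuhn et al. (2025) for a survey. Moment problems of order four and higher are NP-hard (Bertsimas and Popescu 2005). For recourse costs, hardness already occurs with two moments (Bertsimas et al. 2010). Semidefinite hierarchies, such as that of Nie et al. (2021), approximate the worst case for a fixed list of moments. Our question concerns the worst case itself as the list grows. Some restriction on $P$ is necessary, since a lognormal distribution is not determined by all of its moments.

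The closest quantitative work is on distributions that "fool" test functions by matching moments. Gopalan et al. (2010) and Klivans et al. (2026) obtain orders polynomial in the number of halfspaces or in the intrinsic dimension. For example, the latter give order $\widetilde O(K^3)$ for intersections of $K$ halfspaces under a Gaussian, at fixed accuracy. Their framework allows more general distributions than ours, but gives orders polynomial in $m$ for a recourse cost that depends on all $m$ coordinates. On the Boolean cube, Bazzi (2009) and Braverman (2010) proved that polylogarithmic independence fools circuits of constant depth. We know of no earlier polylogarithmic bound in terms of the size of a linear program.

The proof borrows from the theory of extended formulations. Treating Farkas multipliers as nonnegative functions of the input goes back to Yannakakis (1991). Chan et al. (2016), Lee et al. (2015) and Kothari et al. (2017) replace such functions by nonnegative ones of low degree, including squares, to prove size lower bounds. Those arguments embed the instance in a larger one, whereas we must keep the given cost and distribution. The policies in our proof are polynomial decision rules in the sense of Bampou and Kuhn (2011).

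We also rely on a recent approximation theorem, announced by Bizeul and Klartag and built on Klartag and Putterman (2023). It is stated as (F1) below.

## 3. Robust Stochastic Programming with Higher Moments

The plan is to smooth an optimal policy and its multipliers with Gaussian noise, and then project them onto polynomials. Linear equations survive this operation exactly. The main task is to show that inequalities survive too, under every $Q$ in the ambiguity set.

An affine change of variables lets us assume $\mu_0=0$ and $\Sigma=I$. We use the following notation.

- $G$ and $G'$ are independent standard Gaussian vectors, and $T_sg(\xi)=\mathbb E\,g(\xi+\sqrt sG)$.
- $P_s$ is the law of $\xi+\sqrt sG$ when $\xi\sim P_0$.
- $\|\cdot\|$ and $\|\cdot\|_Q$ are the norms of $L^2(P_0)$ and $L^2(Q)$.
- $\Pi_n$ is the orthogonal projection of $L^2(P_0)$ onto $\mathcal P_n$.

With $\Gamma=\gamma\kappa$, every $Q\in\mathcal D^{(d)}(P,\gamma)$ satisfies

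$$\|p\|_Q\le\sqrt\Gamma\,\|p\|\qquad(p\in\mathcal P_d).\tag{2}$$

### 3.1. Approximating Smoothed Functions

We use four known facts.

**(F1)** (arXiv:2612.44755; see also arXiv:2612.27425.) Let $\nu$ have density $e^{-V}$, with $V-\frac\alpha2|\cdot|^2$ convex and $\alpha>0$. If $f\in H^1(\nu)$ is orthogonal to $\mathcal P_n$, then $\alpha(n+1)\int f^2d\nu\le\int|\nabla f|^2d\nu$.

**(F2)** (Carbery and Wright 2001, Theorem 7.) For $p\in\mathcal P_n$ and $q\ge2$, $\|p\|_{L^q(P_0)}\le(Cq)^n\|p\|$.

**(F3)** (Nelson 1973.) Under the standard Gaussian, the operator $U_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}\,G)$ multiplies the $j$th Hermite component by $\rho^j$. It is a contraction from $L^r$ to $L^q$ when $1<r\le q$ and $\rho^2\le(r-1)/(q-1)$.

**(F4)** (Standard; see Brascamp and Lieb 1976 and Ledoux 2001.) The law $P_s$ satisfies the hypothesis of (F1) with $\alpha=1/(1+s)$. Under $P_0$, a 1-Lipschitz function has variance at most 1, and $\|a^{\mathsf T}\xi\|_{L^q(P_0)}\le C\sqrt q\,|a|$.

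**LEMMA 1.** *Let $s\in(0,1]$ and $N\ge1$.*

*(a) For $g\in L^2(P_s)$, we have $\|T_sg-\Pi_NT_sg\|\le e^{-sN/4}\|g\|_{P_s}$.*

*(b) For $|g|\le1$ and $p\in\mathcal P_n$, we have $\|p\,(T_sg-\Pi_NT_sg)\|\le(C/s)^ne^{-sN/8}\|p\|$.*

*Proof:* Put $f=T_sg-\Pi_NT_sg$. Part (a) is the heat-flow form of (F1). Since $T_s$ is a contraction from $L^2(P_s)$ to $L^2(P_0)$, we may take $g$ bounded, so that $f$ has polynomial growth.

Let $f_t(y)=\mathbb E[f(\xi)\mid\xi+\sqrt tG=y]$ for $\xi\sim P_0$. Because $T_t$ preserves $\mathcal P_N$, the function $f_t$ is orthogonal to $\mathcal P_N$ in $L^2(P_t)$. Lemma 2.2 and Proposition 2.3 of Klartag and Putterman (2023) give $f_t\in H^1(P_t)$ and the equality in

$$\frac{d}{dt}\|f_t\|_{P_t}^2=-\|\nabla f_t\|_{P_t}^2\le-\frac N{1+t}\|f_t\|_{P_t}^2.$$

The inequality is (F1). Thus $\|f_s\|_{P_s}\le(1+s)^{-N/2}\|f\|\le e^{-sN/4}\|f\|$. Now use $\|f\|^2=\langle f,T_sg\rangle_{P_0}=\langle f_s,g\rangle_{P_s}$.

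For (b), (F2) gives $\|f\|_{L^4(P_0)}\le C_1^N$ with an absolute $C_1\ge e$. Take $\vartheta=s/(16\ln C_1)$ and $1/q=1/2-\vartheta/4$. Interpolation gives

$$\|f\|_{L^q(P_0)}\le e^{-(1-\vartheta)sN/4}C_1^{\vartheta N}\le e^{-sN/8}.$$

By Hölder's inequality, $\|pf\|\le\|p\|_{L^{4/\vartheta}(P_0)}\|f\|_{L^q(P_0)}$. Apply (F2) to $p$. □

### 3.2. Preserving Nonnegativity

We first show that the square root of a smoothed function is almost a smoothed function, at a finer scale that does not depend on the dimension.

**LEMMA 2.** *Let $k\ge2$ be an integer, $s\in(0,1]$, and $\sigma=10^{-4}s/(128k^2)$. For every measurable $v$ with $e^{-k}\le v\le1$, there is a function $g$ with $|g|\le(4e)^k$ and*

$$\sup_\xi\big|\sqrt{T_sv(\xi)}-T_\sigma g(\xi)\big|\le e^{-k}.$$

*Proof:* For $0\le t<s$, let $g_t=\sqrt{T_{s-t}v}$. We recover $g_0$ by extrapolating $T_tg_t$ from positive values of $t$.

Fix $\xi$ and put $u(z)=v(\xi+\sqrt s z)/T_sv(\xi)$. Then $\mathbb Eu(G)=1$ and $0\le u\le e^k$. With $\rho=\sqrt{t/s}$,

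$$J(t):=\frac{T_tg_t(\xi)}{g_0(\xi)}=\mathbb E\sqrt{U_\rho u(G)}.$$

Let $u_j$ be the Hermite components of $u$; norms in this proof are Gaussian. Two applications of (F3) give

$$\|u_j\|_{L^k}\le k^{j/2}\|u_j\|_{L^2}\le k^j\|u\|_{L^{1+1/k}}\le e\,k^j.$$

Hence $D_\rho=\sum_{j\ge1}\rho^ju_j$ is an $L^k$-valued analytic function on the complex disc $|\rho|\le1/(8k)$, where $\|D_\rho\|_{L^k}\le4k|\rho|\le1/2$. For real $\rho$, we have $D_\rho=U_\rho u-1\ge-1$.

Write $b_i=\binom{1/2}{i}$. For every $y\ge-1$,

$$\Big|\sqrt{1+y}-\sum_{i<k}b_iy^i\Big|\le|y|^k.\tag{3}$$

For $y\le0$ this follows from $\sum_{i\ge1}|b_i|=1$, and for $y\ge0$ from Lagrange's remainder.

The function $\sum_{i<k}b_i\mathbb E[D_\rho^i]$ is analytic and bounded by 2 on the disc. It is even, because $D_{-\rho}(z)=D_\rho(-z)$. It is therefore analytic in $t=s\rho^2$ for $|t|\le s/(64k^2)$. Let $\pi$ be its Taylor polynomial in $t$ of degree $k-1$, so that $\pi(0)=1$. For $0\le t\le2\sigma$, inequality (3) and Cauchy's estimates give

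$$|J(t)-\pi(t)|\le200^{-k}+4\cdot10^{-4k}\le100^{-k}.$$

Take the nodes $t_i=(1+i/k)\sigma$ for $0\le i<k$. Lagrange interpolation gives $\pi(0)=\sum_ic_i\pi(t_i)$, where

$$c_i=\prod_{l\ne i}\frac{k+l}{l-i},\qquad \sum_i|c_i|\le\frac{(4k)^{k-1}}{(k-1)!}\le(4e)^k.$$

These weights do not depend on $\xi$. Since $g_0\le1$, we obtain $|g_0-\sum_ic_iT_{t_i}g_{t_i}|\le(4e/100)^k\le e^{-k}$ everywhere. Take $g=\sum_ic_iT_{t_i-\sigma}g_{t_i}$. □

**PROPOSITION 1.** *Let Assumption 1 hold, let $k\ge2$ be an integer, and let $s\in(0,1]$. For a sufficiently large absolute $C$, set*

$$N=\lceil Ck^5s^{-2}\ln(k/s)\rceil,\qquad\Phi=\Pi_NT_s,\qquad\eta=11\,\Gamma e^{-k/2}.$$

*For every nonnegative $v\in L^4(P_s)$, there is $p\in\mathcal P_N$ such that*

$$\mathbb E_Q|\Phi v-p^2|\le\eta\,\|v\|_{L^4(P_s)}\qquad\text{for all }Q\in\mathcal D^{(2N)}(P,\gamma).$$

*Proof:* Suppose first that $0\le v\le1$. Apply Lemma 2 to $\max(v,e^{-k})$ and put $S=T_\sigma g$. Then $|S|\le2$ and $|S^2-T_sv|\le4e^{-k}$.

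Squaring an $L^2$ approximation of $S$ controls only an $L^1(P_0)$ error, which (2) cannot transfer to $Q$. We therefore use two approximations of different degrees:

$$p=\Pi_nS\ \text{ with }n=\lceil16k/\sigma\rceil,\qquad \tilde p=\Pi_NS.$$

We have $\|p\|\le2$, and Lemma 1(a) gives $\|S-p\|\le(4e)^ke^{-4k}\le e^{-k}$. Since $n\le N$, also $\|\tilde p-p\|\le e^{-k}$. Lemma 1(b) and the choice of $N$ give

$$\|p(\tilde p-S)\|\le2(4e)^k(C/\sigma)^ne^{-\sigma N/8}\le e^{-k}.$$

Consequently,

$$\|p\tilde p-\Phi v\|\le\|p(\tilde p-S)\|+\|(p-S)S\|+\|S^2-T_sv\|+\|T_sv-\Phi v\|\le8e^{-k}.$$

The function $p\tilde p-\Phi v$ lies in $\mathcal P_{2N}$. By (2) and Cauchy–Schwarz,

$$\mathbb E_Q|\Phi v-p^2|\le\|\Phi v-p\tilde p\|_Q+\|p\|_Q\|\tilde p-p\|_Q\le10\,\Gamma e^{-k}.$$

In general, normalize $\|v\|_{L^4(P_s)}=1$. By scaling, the bounded case handles $\min(v,e^{k/2})$ with error $10\Gamma e^{-k/2}$. The remainder $(v-e^{k/2})^+$ is at most $e^{-k/2}v^2$. Its image under $\Phi$ thus has $L^2(Q)$ norm at most $\sqrt\Gamma e^{-k/2}$. □

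In particular, the negative part satisfies $\mathbb E_Q(\Phi v)^-\le\eta\|v\|_{L^4(P_s)}$. Since $P$ belongs to the ambiguity set and $\mathbb E_Qp^2\le\gamma\mathbb E_Pp^2$, we also have

$$\mathbb E_Q\Phi v\le\gamma\,\mathbb E_P\Phi v+(1+\gamma)\eta\|v\|_{L^4(P_s)}.\tag{4}$$

### 3.3. The Moment Problem for Linear Programming Costs

Normalized slacks let us avoid condition numbers. Given a polytope, treat as equations the inequalities that are tight on all of it. The remaining slacks are injective affine coordinates on its affine hull, because the polytope is bounded. After rescaling, and padding with the constant 1 if needed, we may assume

$$\mathcal Z=\operatorname{aff}\mathcal Z\cap\mathbb R^K_+,\qquad\max_{z\in\mathcal Z}z_i=1\quad(1\le i\le K),$$

and likewise for $\mathcal Y$. The next lemma applies to both.

**LEMMA 3.** *(a) Let $z\in\operatorname{aff}\mathcal Z$ and $\theta=K\sum_iz_i^-$. There are $z',z^\circ\in\mathcal Z$ with $z=z'+\theta(z'-z^\circ)$.*

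*(b) An affine function $f\ge0$ on $\mathcal Z$ equals $\lambda_0+\sum_i\lambda_iz_i$ there, with $0\le\lambda_i\le\max_{\mathcal Z}f$ for $0\le i\le K$.*

*(c) There is an affine basis of at most $K+1$ points of $\mathcal Z$ whose barycentric coordinates lie in $[-1,1]$ on $\mathcal Z$.*

*Proof:* For (a), average maximizers of the $K$ coordinates to get $z^\circ$ with all $z_i^\circ\ge1/K$, and set $z'=(z+\theta z^\circ)/(1+\theta)$. For (b), use Farkas' lemma and evaluate at a point with $z_i=1$. For (c), take an inscribed simplex of maximal volume and use Cramer's rule. □

**THEOREM 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and put $L=\ln\big(K\gamma\kappa(2+B/w)/\varepsilon\big)$. If $d\ge CL^6/\varepsilon^4$, then*

$$\mathrm{CVaR}_\gamma(h)\le\Psi_d(h)\le\mathrm{CVaR}_\gamma(h)+\varepsilon w.$$

*Proof:* The first inequality follows from (1). For the second, scale $F$ so that $w=1$. Then $\mathbb EW\le1$, and hence $|a(y,z)|\le\sqrt{\pi/2}$.

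Apply Proposition 1 with $s=\varepsilon^2/64$ and $k=\lceil C'L\rceil$, where the absolute constant $C'$ is chosen at the end. Then $2N=O(L^6/\varepsilon^4)$. Fix $Q\in\mathcal D^{(2N)}(P,\gamma)$. Call a quantity *moderate* if it is at most $e^{CL}$, with $C$ independent of $C'$. Call it *negligible* if it is at most a moderate quantity times $e^{-k/4}$.

*Step 1: Scales and thresholds.* Let $y^j,z^i$ be bases from Lemma 3(c), and let $\beta_i$ be the barycentric coordinates for $\mathcal Z$. Put $\ell_{ji}=F(y^j,z^i,\cdot)$ and $R=\sum_{j,i}|\ell_{ji}|$. Then $|F(y,z,\xi)|\le R(\xi)$ on $\mathcal Y\times\mathcal Z$, and so $|h|\le R$. By (F4) and (2), the $L^4$ norms of $R$ under $P,Q,P_0,P_s$ and $P_{2s}$ are moderate.

Let $\varphi(t)=t+\gamma\mathbb E_P(h-t)^+$ and $t^*=1+\gamma\mathbb E_P|h|+4\mathbb E_Ph^2/\varepsilon$. For $t\ge t^*$, we have $\varphi(t)\ge\varphi(0)$. For $t\le-t^*$,

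$$\varphi(-t^*)-\varphi(t)\le\int_{-\infty}^{-t^*}P(h\le r)\,dr\le\varepsilon/4.$$

We can therefore fix $t$ with $|t|$ moderate and $\varphi(t)\le\mathrm{CVaR}_\gamma(h)+\varepsilon/4$. Since $W\ge0$, we can also fix $c_0\in[0,1]$ with $c_0+\gamma\mathbb E(W-c_0)^+=1$. Define

$$v=(h-t-\sqrt s\,c_0)^+,\qquad H=t+\sqrt s\,c_0+v\ \ge h.$$

*Step 2: A polynomial policy.* Let $z(\xi)$ be a Borel choice of minimizer in Assumption 2. Put $\bar z=T_sz$, which takes values in $\mathcal Z$, and let $\hat z=\Phi\bar z$. Since $\Phi$ is linear and fixes constants, $\hat z$ takes values in $\operatorname{aff}\mathcal Z$. With $\theta=K\sum_i\hat z_i^-$, Lemma 3(a) gives

$$h(\xi)\le\max_{y\in\mathcal Y}F(y,\hat z(\xi),\xi)+2\theta(\xi)R(\xi).\tag{5}$$

Proposition 1 gives $\mathbb E_Q\theta\le K^2\eta$, and (2) gives $\|\theta\|_Q\le K^2\sqrt\Gamma$. By Hölder's inequality,

$$\mathbb E_Q[\theta R]\le(\mathbb E_Q\theta)^{1/2}\|\theta\|_Q^{1/2}\|R\|_{L^4(Q)},$$

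which is negligible.

*Step 3: The payoff of the policy.* For $y\in\mathcal Y$, define

$$u_y(\xi)=\mathbb E\,F\big(y,\,z(\xi+\sqrt sG),\,\xi-\sqrt sG\big).$$

This function is affine in $y$, and $|u_y|\le T_sR$. The vectors $G'+G$ and $G'-G$ are independent, and $F$ is affine in each argument. Therefore

$$T_su_y(\xi)=F(y,T_s\bar z(\xi),\xi).\tag{6}$$

A shift of $\xi$ by $\sqrt sG$ changes $F$, and hence $h$, by at most $\sqrt sW$, where $W$ is evaluated at $G$. By optimality of $z(\cdot)$,

$$u_y(\xi)\le\mathbb E\big[h(\xi+\sqrt sG)+2\sqrt sW\big]\le H(\xi)+3\sqrt s.\tag{7}$$

Consider the polynomial $\Delta_y(\xi)=F(y,\hat z(\xi),\xi)-\Phi u_y(\xi)$, of degree at most $N+1$. By (6),

$$\Delta_{y^j}=\sum_i\ell_{ji}\cdot(\Phi-T_s)(\beta_i\circ\bar z)+(T_s-\Phi)u_{y^j}.$$

Lemma 1(b) with $n=1$ bounds the sum, and Lemma 1(a) bounds the last term. Thus $\|\Delta_{y^j}\|$ is negligible, and by (2) so is $\|\Delta_{y^j}\|_Q$. Since $\Delta_y$ is affine in $y$, we have $\max_y|\Delta_y|\le\sum_j|\Delta_{y^j}|$. This maximum has negligible expectation under $Q$.

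*Step 4: Polynomial multipliers.* By (7) and Lemma 3(b), there are functions $\lambda_i\ge0$ such that

$$H(\xi)+3\sqrt s-u_y(\xi)=\lambda_0(\xi)+\sum_{i=1}^K\lambda_i(\xi)y_i\qquad(y\in\mathcal Y).$$

Choosing the multipliers of least Euclidean norm makes them Borel. They are at most $|H|+3+T_sR$, so their $L^4(P_s)$ norms are moderate. Apply $\Phi$ to the identity and use $0\le y_i\le1$:

$$\max_{y\in\mathcal Y}\Phi u_y\le\Phi H+3\sqrt s+\sum_{i=0}^K(\Phi\lambda_i)^-.\tag{8}$$

By Proposition 1, the last sum has negligible expectation under $Q$.

*Step 5: Conclusion.* Combining (5), Step 3 and (8), we obtain

$$\mathbb E_Qh\le t+\sqrt s\,c_0+\mathbb E_Q\Phi v+3\sqrt s+\text{negligible}.$$

By (4), Lemma 1(a) and $P\le\kappa P_0$, the term $\mathbb E_Q\Phi v$ exceeds $\gamma\mathbb E_PT_sv$ by at most a negligible amount. Moreover,

$$T_sv\le(h-t)^++\sqrt s\,\mathbb E(W-c_0)^+.$$

It follows that

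$$\mathbb E_Qh\le\varphi(t)+4\sqrt s+\text{negligible}\le\mathrm{CVaR}_\gamma(h)+\tfrac34\varepsilon+\text{negligible}.$$

A sufficiently large $C'$ makes the last term at most $\varepsilon/4$. □

By the minimax theorem, $-h$ also satisfies Assumption 2. Hence, with $\gamma=1$ and $d$ as in Theorem 1, every $Q$ that shares the moments of $P$ up to order $2d$ satisfies $|\mathbb E_Qh-\mathbb E_Ph|\le\varepsilon w$.

The theorem also applies to decisions. If its hypotheses hold for every $x\in\mathcal X$ with $w\le\bar w$, then the DRSP and the nominal CVaR program have objectives within $\varepsilon\bar w$ of each other. A solution of either is then $\varepsilon\bar w$-optimal for the other.

### 3.4. Examples

**EXAMPLE 1. Maxima of concave costs.** Delage and Ye consider $h=\max_kh_k$ with each $h_k$ concave in $\xi$. Suppose that $h_k$ is the minimum over a polytope $\mathcal Z_k$ of a linear objective whose coefficients are affine in $\xi$, as in shortest path or assignment problems. Take $\mathcal Y$ to be a simplex and $\mathcal Z=\prod_k\mathcal Z_k$. The required degree depends on the logarithm of the total number of constraints, although each $h_k$ may have exponentially many pieces.

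**EXAMPLE 2. Two-stage recourse.** Consider a second stage in which unmet constraints are charged a unit price $\bar y$:

$$h(x,\xi)=\min_{z\in\mathcal Z}\ q(\xi)^{\mathsf T}z+\bar y\sum_i\big(r(\xi)-T(\xi)x-A(\xi)z\big)_i^+.$$

For a polytope $\mathcal Z$, Assumption 2 holds with $\mathcal Y$ a box. All of $q,r,T$ and the recourse matrix $A$ may be affine in $\xi$, so the cost need not be convex or concave in $\xi$. Fixed recourse with a random right-hand side is also covered when its dual feasible set is a nonempty polytope: take that polytope as $\mathcal Y$ and a single point as $\mathcal Z$.

## 4. Costs with Explicitly Listed Pieces

Call $h$ a *formula of size $K$* if it is built by nested maxima and minima, of any depth, from at most $K$ occurrences of affine functions whose slopes satisfy $a^{\mathsf T}\Sigma a\le1$. For these costs we can identify the required degree almost exactly. We keep the normalization of Section 3.

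### 4.1. A Chebyshev Inequality of Higher Order

**LEMMA 4.** *Let $k\ge1$ be an integer and $\tau\in(0,1]$. Put $s=\tau^2/(16k)$, $n=\lceil4k/s\rceil$ and $\Phi=\Pi_nT_s$. Let $d\ge Ck^2/\tau^2$ and $Q\in\mathcal D^{(d)}(P,\gamma)$. If $h$ is a formula of size $K$, $|g|\le1$, and $g$ vanishes on $\{h>-\tau\}$, then*

$$\|\mathbf 1\{h\ge0\}\,\Phi g\|_Q\le9K\sqrt\Gamma e^{-k}.$$

*Proof:* First let $h$ be affine. The constant case is trivial, and rescaling reduces the other cases to $h=X+b$, where $X=a^{\mathsf T}\xi$ and $|a|=1$.

Put $r=\Phi g$. Then $\|r\|\le1$ and $\|r-T_sg\|\le e^{-k}$. On $\{h\ge-\tau/2\}$, the Gaussian tail bound gives $|T_sg|\le e^{-\tau^2/(8s)}\le e^{-k}$. Thus

$$\|r\,\mathbf 1\{h\ge-\tau/2\}\|\le2e^{-k}.$$

Let $R=Ak/\tau$, where $A\ge1$ is an absolute constant to be chosen. Jackson's theorem gives a polynomial in $X$ of degree $O(R/\tau)$ that, on $[-R,R]$, takes values in $[0,1]$, is at most $1/4$ where $h\le-\tau/2$, and is at least $3/4$ where $h\ge0$. Compose it with the polynomial $y\mapsto\Pr[\mathrm{Bin}(8k,y)\ge4k]$ and call the result $u$.

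The degree of $u$ is at most $j=\lceil CAk^2/\tau^2\rceil$, and we may assume $j\ge n$. Let $\chi=(2X/R)^j$. Chebyshev's extremal inequality gives $|u|\le|\chi|$ for $|X|\ge R$. Together with Hoeffding's inequality for the binomial tail, this gives, everywhere,

$$\mathbf 1\{h\ge0\}\le2|u|+|\chi|,\qquad|u|\le e^{-k}+\mathbf 1\{h\ge-\tau/2\}+|\chi|.$$

By (F2) and (F4),

$$\|\chi r\|\le\|\chi\|_{L^4(P_0)}\|r\|_{L^4(P_0)}\le(C\sqrt j/R)^j\le e^{-k}$$

once $A$ is large, since $j/R^2=O(1/A)$. Hence $\|ur\|\le4e^{-k}$. Applying (2) to $ur$ and $\chi r$ proves the affine case.

The general case follows by induction on the formula, in the manner of Karchmer and Wigderson (1990).

- If $h=\max(h_1,h_2)$, then $\{h\ge0\}$ is the union of the sets $\{h_i\ge0\}$, and $g$ satisfies the hypothesis for both $h_i$.
- If $h=\min(h_1,h_2)$, then $\{h\ge0\}$ lies in both sets $\{h_i\ge0\}$. Split $g=g_1+g_2$ with $g_1=g\mathbf 1\{h_1\le-\tau\}$. Each $g_i$ satisfies the hypothesis for $h_i$.

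In both cases, the bounds for $h_1$ and $h_2$ add. □

**THEOREM 2.** *Let Assumption 1 hold and let $h$ be a formula of size $K$.*

*(a) Let $\tau\in(0,1]$, $\delta\in(0,\frac12]$ and $d\ge C\tau^{-2}\ln^2(K\gamma\kappa/\delta)$. For every $Q\in\mathcal D^{(d)}(P,\gamma)$ and every $t$,*

$$Q(h\ge t)\le\gamma P(h\ge t-2\tau)+\delta.$$

*(b) If $\varepsilon\in(0,\frac12]$ and $d\ge C\varepsilon^{-2}\ln^2(K\gamma\kappa/\varepsilon)$, then $\Psi_d(h)\le\mathrm{CVaR}_\gamma(h)+\varepsilon$.*

*Proof:* Apply Lemma 4 to $h-t$ and $g=\mathbf 1\{h\le t-\tau\}$. Since $1=\Phi(1-g)+\Phi g$,

$$\sqrt{Q(h\ge t)}\le\sqrt\gamma\,\|\Phi(1-g)\|_P+9K\sqrt\Gamma e^{-k}.$$

By Lemma 1(a), $\|\Phi(1-g)\|_P\le\|T_s(1-g)\|_P+\sqrt\kappa e^{-k}$. A union bound over the slopes gives $T_s(1-g)\le\mathbf 1\{h\ge t-2\tau\}+Ke^{-k}$. Therefore

$$\sqrt{Q(h\ge t)}\le\sqrt{\gamma P(h\ge t-2\tau)}+11K\sqrt\Gamma e^{-k}.$$

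The left side is at most 1, so $k=\lceil\ln(22K\sqrt\Gamma/\delta)\rceil$ proves (a).

For (b), subtract a constant so that $h(0)=0$. Then $h^2$ has expectation at most $K\Gamma$ under both $P$ and $Q$. The value $\mathrm{CVaR}_\gamma(h)$ is the mean of the distribution with tail function $\min\{1,\gamma P(h\ge t)\}$. Thus

$$\mathbb E_Qh-\mathrm{CVaR}_\gamma(h)-2\tau=\int_{\mathbb R}\big[Q(h\ge t)-\min\{1,\gamma P(h\ge t-2\tau)\}\big]dt.$$

By (a) and Chebyshev's inequality, the integrand is at most $\min(\delta,K\Gamma/t^2)$. The integral is at most $4\sqrt{K\Gamma\delta}$. Take $\tau=\varepsilon/4$ and $\delta=\varepsilon^2/(64K\Gamma)$. □

### 4.2. A Nearly Matching Lower Bound

The rate is nearly attained by a Gaussian distribution and a cost in the class of Delage and Ye.

**THEOREM 3.** *Let $\varepsilon\in(0,\frac12]$ and $K\ge\varepsilon^{-C}$. There are a dimension $m$, a distribution $Q$ on $\mathbb R^m$, and a formula $h$ of size $K$ that is a maximum of concave functions, with the following properties. For $P=N(0,I)$, we have $\mathbb E_Qh>\mathbb E_Ph+\varepsilon$, although $P$ and $Q$ share all moments of order at most*

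$$\frac{c\,\ln^2K}{\varepsilon^2\ln^2(\varepsilon^{-1}\ln K)}.$$

*Proof:* Fix integers $k,j\ge1$. Put $m=1000k$, $\omega=4\sqrt j$ and $\psi(x)=\cos\omega x$.

*One coordinate.* Under $N(0,1)$, the $L^1$ distance from $\psi$ to $\mathcal P_j$ is at least $1/3$. Indeed, a closer polynomial $p$ would have $\|p\|_{L^1}\le4/3$, and hence $\|p\|_{L^2}\le\frac43\,3^j$ by (F3) and interpolation. The projection of $\psi$ onto $\mathcal P_j$ has squared norm at most

$$e^{-\omega^2}\sum_{i\le j}\omega^{2i}/i!\le2^je^{-8j}.$$

So $|\mathbb Ep\psi|\le0.11$. But then $\|\psi-p\|_{L^1}\ge\mathbb E[(\psi-p)\psi]\ge0.39$, a contradiction. By duality, there is $\phi$ orthogonal to $\mathcal P_j$ with $|\phi|\le1$ and $\mathbb E\phi\psi\ge1/3$.

*The distribution.* By Carathéodory's theorem, there is a random vector $S\in\{-1,1\}^m$ of unbiased, $k$-wise independent signs whose support $\mathcal C$ has at most $\sum_{i\le k}\binom mi\le e^{8k}$ points. Given $S$, draw the $\xi_i$ independently, with densities $1+S_i\phi$ relative to $N(0,1)$. Let $Q$ be the law of $\xi$.

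A monomial of degree at most $kj$ has at most $k$ exponents larger than $j$. Its conditional expectation therefore depends on at most $k$ signs, and its expectation is the Gaussian one.

*A separating function.* Put $A=\sqrt m/\omega$ and

$$f(\xi)=\frac1{\omega\sqrt m}\max_{b\in\mathcal C}\sum_ib_i\psi(\xi_i).$$

This function is 1-Lipschitz, and $|f|\le A$. Choosing $b=S$ gives $\mathbb E_Qf\ge A/3$. Hoeffding's lemma gives

$$\mathbb E_Pf\le A\big(\sqrt{16k/m}+e^{-\omega^2/2}\big)\le0.13A.$$

*A formula.* Let $\mathcal N$ be an $(A/100)$-net of the ball of radius $10\sqrt m$, with at most $(1+2000\omega)^m$ points. Let $\mathcal U$ be a $\frac12$-net of the unit sphere, with at most $5^m$ points. Define

$$2h(\xi)=\max\Big\{-A,\ \max_{z\in\mathcal N}\min_{u\in\mathcal U}\big[f(z)-2u^{\mathsf T}(\xi-z)\big]\Big\}.$$

This is a formula of size $1+(5+10^4\omega)^m$. We have $f-2A\le2h\le f$ everywhere, and $2h\ge f-0.03A$ on the ball. The marginals of $Q$ are standard normal, so the ball has $Q$-probability at least $0.99$. Hence

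$$\mathbb E_Qh-\mathbb E_Ph\ge\tfrac12(0.2-0.05)A>\sqrt{m/j}\,/60.$$

Finally, take $k=\lfloor c_1\ln K/\ln(\varepsilon^{-1}\ln K)\rfloor$ and $j=\lfloor k/(4\varepsilon^2)\rfloor$. A small absolute $c_1$ makes the size at most $K$, and the hypothesis on $K$ then ensures $k,j\ge1$. The gap exceeds $\varepsilon$, and $kj\ge k^2/(8\varepsilon^2)$. □

**REMARK 1.** Read in reverse, Theorem 1 bounds the size of linear programs from below. With $S$ and $\mathcal C$ as above, the vector $(S_i|G_i|)_i$ has Gaussian moments up to order $m/1000$. Let $h$ be the support function of a polytope lying between $\operatorname{conv}\mathcal C$ and $2\operatorname{conv}\mathcal C$. Its mean is at least $0.79m$ for this vector and at most $0.26m$ for $G$, while $B=0$ and $w\le1.6m$. Theorem 1 with $\gamma=1$ and $\varepsilon=1/4$ shows that every bounded extended formulation of the polytope has at least $\exp(cm^{1/6})$ inequalities. This is a bound of the same type as those of Kothari et al. (2017).

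## 5. Application to Data-Driven Problems

Let $\hat P$ be the empirical distribution of $M$ independent samples from $P$. The following confidence set is built without knowledge of $P$ or $\Sigma$, and it is nearly tight for all costs of a given size at once.

**COROLLARY 1.** *Let Assumption 1 hold with $\kappa=1$, let $\varepsilon,\delta\in(0,1)$ and $d\ge1$, and put $\alpha=\varepsilon^2/4$. Suppose that $M\ge(C(m+1))^{2d}/(\varepsilon^4\delta)$. With probability at least $1-\delta$, the set $\hat{\mathcal D}=\mathcal D^{(d)}(\hat P,1/(1-\alpha))$ contains $P$, and*

$$\mathbb E_Ph\le\sup_{Q\in\hat{\mathcal D}}\mathbb E_Qh\le\mathbb E_Ph+3\varepsilon\,\mathbb EW$$

*holds simultaneously for all costs that satisfy Assumption 2 with $C\varepsilon^{-4}\ln^6\big(K(2+B/\mathbb EW)/\varepsilon\big)\le d$.*

*Proof:* Let $\phi(\xi)$ be the vector formed by an orthonormal basis of $\mathcal P_d$ in $L^2(P)$. It has at most $(m+1)^d$ entries. The second-moment calculation that Delage and Ye use for sample covariances, together with (F2), gives

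$$\mathbb E\big\|\mathbb E_{\hat P}[\phi\phi^{\mathsf T}]-I\big\|_F^2\le\frac{\mathbb E_P|\phi|^4}{M}\le\frac{(C(m+1))^{2d}}{M}.$$

By Markov's inequality, the empirical moment matrix lies between $(1-\alpha)I$ and $(1+\alpha)I$ with probability at least $1-\delta$. On that event, $P\in\hat{\mathcal D}\subseteq\mathcal D^{(d)}(P,\gamma)$, where $\gamma=(1+\alpha)/(1-\alpha)\le1+2\varepsilon^2/3$.

A density ratio bounded by $\gamma$ has variance at most $\gamma-1$. In the normalized coordinates, $h$ is Lipschitz with constant $\sqrt{\pi/2}\,\mathbb EW$. So (1), (F4) and Cauchy–Schwarz give

$$\mathrm{CVaR}_\gamma(h)\le\mathbb E_Ph+\varepsilon\sqrt{\pi/3}\,\mathbb EW.$$

Apply Theorem 1, using $\mathbb EW\le w\le\gamma\,\mathbb EW\le\frac53\mathbb EW$. □

**REMARK 2.** Suppose that the accuracy and confidence are fixed, and that $K$ and $B/\mathbb EW$ are polynomial in $m$. Then the number of moments and the sample size are quasi-polynomial in $m$. These results measure the information that moments carry. They do not compute $\Psi_d$ exactly, and we do not claim that this sample size or the exponents in Theorem 1 are optimal.
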